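\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Outliers and the limits of filtering Markov chains]{Gaussian outliers and the limits of\\ filtering Markov chains at small bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Steinerberger proposed to replace the non-lazy Gaussian kernel chain $P$ of a data set by
$$Q(x,y)\propto\min\left(P(x,y),P^2(x,y),\dots,P^k(x,y)\right)$$
before computing a spectral embedding, and asked whether variants do better. We determine how much this filter gains against outliers. The clean data in $\R^D$ are connected at a scale $o(1)$ and covered by $e^{o(D)}$ balls of that radius. The $m=e^{O(D)}$ outliers are displaced from the data by $N(0,\Id/D)$ noise. The bandwidth is $\eps=o(1/\log N)$, where $N$ is the total number of points. In this model the embedding has a sharp threshold, up to factors $e^{o(D)}$, at
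$$m=(4/3)^{D/4}\quad\mbox{for }P\qquad\mbox{and}\qquad m=2^{D/6}\quad\mbox{for }Q\mbox{ with }k=2.$$
Below it, the outliers have an exponentially small effect. Above it, exponentially many leading eigenfunctions nearly vanish on the clean data. If $\log k=o(1/\eps)$, then no monotone entrywise function of $P,\dots,P^k$ that is homogeneous of fixed positive degree passes $2^{D/6}$, even when applied a fixed number of times. The restriction on $k$ is sharp: for every $\kappa>0$, the minimum with $k\geq e^{\kappa/\eps}$ tolerates exponentially more outliers.
\end{abstract}
\maketitle

\section{Introduction}
A spectral embedding \cite{BN,CL} uses the slowest modes of a random walk on the data as coordinates. Any set that the walk finds hard to leave produces such a mode. This is how clusters are found, and it is also how a few stray points can take over the embedding.

Steinerberger \cite{St} suggested filtering the walk first: a transition should keep its weight only if it can also be made in $2,\dots,k$ steps. He proved that this deletes most random edges added to a sparse unweighted graph. That theorem does not cover the Gaussian kernels for which the method is intended, since there the filter deletes no edge. For Gaussian kernels the evidence in \cite{St} is numerical, and it raises three questions.
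\begin{enumerate}
\item The filter is seen to pull outliers back to the data \cite[\S4.5]{St}. How many can it handle?
\item The depth $k=2$ is reported to work best, with possible exceptions \cite[\S2.2]{St}. When does a larger $k$ help?
\item Can another implementation of the idea, such as a product in place of the minimum, do better \cite[\S4.7]{St}?
\end{enumerate}
We answer these questions for Gaussian outliers in $\R^D$ and small bandwidth $\eps$, under the assumptions in Section~\ref{setup}. The filter raises the number of tolerated outliers from $(4/3)^{D/4}$ to $2^{D/6}$, and both exponential rates are exact. Increasing $k$ does not change the rate while $\log k=o(1/\eps)$, and improves it once $\log k$ is of order $1/\eps$. Below that depth, the minimum of $P$ and $P^2$ is optimal in a class that contains products, means and their iterates.

\section{Self-consistent outliers}
\subsection{Motivation.} Suppose two outliers are at squared distance $1$ from the same part of the data, and at squared distance $b<1$ from each other. The walk bounces between them for a time of about $e^{(1-b)/\eps}$. The filter repairs this, because a two-step path from one to the other has to visit the data. Now add a third outlier at squared distance $b$ from both. Each side of the triangle is confirmed by the other two, and the filter keeps it. The table shows the approximate edge weights.
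\begin{center}
\medskip
\begin{tabular}{lccc}
 & inside the group & to the data & walk is trapped\\
pair, unfiltered & $e^{-b/\eps}$ & $e^{-1/\eps}$ & yes\\
pair, filtered & $e^{-2/\eps}$ & $e^{-1/\eps}$ & no\\
triangle, filtered & $e^{-b/\eps}$ & $e^{-1/\eps}$ & yes
\end{tabular}
\medskip
\end{center}
Among $m$ random unit vectors, the first pair at distance less than $1$ appears at $m\approx(4/3)^{D/4}$ and the first such triangle at $m\approx2^{D/6}$. To prove that these are the thresholds, we must show that no other configuration does harm earlier, although some outliers are much closer to the data than others. We must also show that harmful triangles persist when the outliers become crowded.

\subsection{The filters.} On a set of at least three points in $\R^D$, let
$$K(x,y)=e^{-|x-y|^2/\eps}\quad(x\neq y),\qquad K(x,x)=0,\qquad d(x)=\sum_yK(x,y),\qquad P(x,y)=\frac{K(x,y)}{d(x)}.$$
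This is the non-lazy chain of \cite{St}, written with rows summing to one. The matrices $K_\ell(x,y)=d(x)P^\ell(x,y)$ are symmetric. For $1\leq k\leq\infty$, the filtered chain $Q_k$ is given by
$$W(x,y)=\inf_{1\leq\ell\leq k}K_\ell(x,y),\qquad w(x)=\sum_yW(x,y),\qquad Q_k(x,y)=\frac{W(x,y)}{w(x)}.$$
It is reversible, and $Q_1=P$.

More generally, let $F:(0,\infty)^k\to(0,\infty)$, with $k<\infty$, be nondecreasing in each variable and homogeneous of degree $s>0$. Let $R$ be a reversible chain with positive off-diagonal entries. The \emph{homogeneous filter} $F$, of depth $k$ and degree $s$, sends $R$ to the chain
$$\boxed{R'(x,y)\propto F\left(R(x,y),R^2(x,y),\dots,R^k(x,y)\right)\quad(y\neq x),\qquad R'(x,x)=0.}$$
If $\pi$ is stationary for $R$, then $R'$ is the walk with the symmetric weights $F\big((\pi(x)R^\ell(x,y))_{\ell\leq k}\big)$. Thus these filters preserve reversibility and can be composed. They include the minimum, the product suggested in \cite{St}, entrywise powers, medians and weighted power means.

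\section{Outlier thresholds}
\subsection{Earlier results.} El Karoui \& Wu \cite{EW} showed that deleting the diagonal makes kernel methods robust to high-dimensional noise; see also Ding \& Wu \cite{DW}. Landa, Coifman \& Kluger \cite{LCK} and Landa \& Cheng \cite{LC} proved robustness of the doubly stochastic normalization. The model closest to ours is that of Cheng \& Landa \cite{ChL}, who prove pointwise consistency of the doubly stochastic Laplacian when a fraction of the sample is corrupted. The bounds in \cite{ChL,EW} need the inner products of distinct noise vectors to be uniformly small, which for our noise requires $D\gg\log m$. Our thresholds lie at $D\asymp\log m$, where some of these inner products are of order one. We know of no earlier outlier threshold for the filter.

That small, weakly attached sets create spurious eigenvectors is well known; see Zhang \& Rohe \cite{ZR}. Counting tuples of random unit vectors by their Gram determinant is familiar from lattice sieving; see Herold \& Kirshanova \cite{HK}. Little, Maggioni \& Murphy \cite{LMM} tolerate very many noise points, in a different model, by deleting them first. In our model too, one could delete the outliers by thresholding $d(x)$. Our lower bounds concern the filters and are not information-theoretic.

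\subsection{Setup.}\label{setup} All objects depend on $D\to\infty$, logarithms are natural, and \emph{whp} means with probability tending to one. The data consist of a deterministic clean set $X\subset\R^D$ of $n\geq3$ points and a set $Y=\{y_1,\dots,y_m\}$ of outliers. Put $N=n+m$. We assume the following, for some $h\to0$.
\begin{itemize}
\item[(A1)] The graph $H$ that joins points of $X$ at distance at most $h$ is connected, and $X$ can be covered by $e^{o(D)}$ balls of radius $h$.
\item[(A2)] We have $y_i=u_i+z_i$, where the $u_i$ are deterministic, $\dist(u_i,X)\leq h$, and the $z_i$ are independent $N(0,\Id/D)$ vectors. Moreover $(\log m)/D\to a\in[0,\infty)$.
\item[(A3)] The bandwidth satisfies $\eps\log N\to0$.
\end{itemize}
Section~\ref{examples} gives examples, including samples from a compact connected manifold.

Let $S(x,y)=W(x,y)/\sqrt{w(x)w(y)}$ be the symmetric matrix conjugate to $Q_k$ on $X\cup Y$. Let $S_X$ be the same matrix computed from $X$ alone. We call $Q_k$ \emph{robust} if, for some $c>0$, whp
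$$\|S-S_X\oplus0\|_{\mathrm{op}}\leq e^{-c/\eps}.$$
Standard perturbation theory then shows that the outliers have an exponentially small effect on every eigenspace of $S_X$ that is separated by $e^{-o(1/\eps)}$ from $0$ and from the rest of the spectrum.

Now consider any reversible chain on $X\cup Y$, with stationary distribution $\pi$. Let $\phi_0=1,\phi_1,\dots$ be its eigenfunctions, orthonormal in $L^2(\pi)$ and ordered by decreasing eigenvalue. We say that the chain \emph{collapses} if, for some $c>0$, whp $\pi(Y)\leq e^{-c/\eps}$ and yet
$$\max_{v\in X}|\phi_i(v)|\leq e^{-c/\eps}\qquad\mbox{for all }1\leq i\leq e^{cD}.$$
An embedding with up to $e^{cD}$ coordinates then sends all the clean data essentially to the origin. Put
$$a_2=\tfrac14\log\tfrac43=0.0719\dots,\qquad a_3=\tfrac16\log2=0.1155\dots$$

\begin{thm}\label{main}
Assume (A1)--(A3).
\begin{enumerate}
\item The unfiltered chain $P$ is robust if $a<a_2$ and collapses if $a>a_2$.
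\item For $2\leq k\leq\infty$, the chain $Q_k$ is robust if $a<a_3$. It collapses if $a>a_3$ and $\eps\log k\to0$.
\end{enumerate}
\end{thm}

The second threshold cannot be raised by changing the formula or by repeating the filter.

\begin{thm}\label{barrier}
Assume (A1)--(A3) and $a>a_3$. Apply to $P$ a fixed number of homogeneous filters, each of fixed degree and of a depth $k$ with $\eps\log k\to0$. The depths and the functions $F$ may depend on $D$. Then the resulting chain collapses.
\end{thm}

The condition on the depth cannot be weakened.

\begin{thm}\label{deep}
For every $\kappa>0$ there is $a(\kappa)>a_3$ with the following property. If (A1)--(A3) hold, $a<a(\kappa)$ and $k\geq e^{\kappa/\eps}$, then $Q_k$ is robust. Under (A1)--(A3), the chain $Q_\infty$ is robust whenever $a<\frac14\log\frac{17}8=0.1884\dots$
\end{thm}

In the proofs, $A\lesssim B$ means $A\leq e^{o(1/\eps)}B$. A quantity is \emph{negligible} if its absolute value is at most $e^{-c/\eps}$ for some $c>0$ and all large $D$. Both notions are uniform in the points and in the power $\ell$. By (A3) we have $N\lesssim1$. Hence a sum over the data of negligible terms is negligible, and a matrix with negligible entries has negligible norm. For an outlier $y$ we write
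$$r(y)=\dist(y,X)^2.$$

\subsection{The geometry of the outliers.}
\begin{lem}\label{gauss}
(a) For $p\in\R^D$, $b>0$ and $t\geq0$,
$$\PP\left(|y_i-p|^2\leq b\right)\leq\exp\left(-\frac D2\Big[\log(1+t)+\frac{t}{1+t}|p-u_i|^2-tb\Big]\right).$$
(b) Let $\alpha_1,\dots,\alpha_j<1$ and $\beta\in\R$. Let $L$ be the graph Laplacian on $\{1,\dots,j\}$ with weights $t_{ii'}\geq0$, and put $M=\Id-\diag(\alpha)+L$. Then
$$\PP\Big(\sum_{i<i'}t_{ii'}|y_i-y_{i'}|^2\leq\sum_i\alpha_i|z_i|^2+\beta\Big)\leq\left(\frac{e^\beta}{\det M}\right)^{D/2}.$$
The same holds for any $j$ distinct outliers.
\end{lem}
\begin{proof}
Part (a) is Markov's inequality for $\exp(-tD|y_i-p|^2/2)$. In (b), Markov's inequality bounds the probability by
$$e^{\beta D/2}\Big(\frac D{2\pi}\Big)^{jD/2}\int e^{-Dq(z)/2}\,dz,\qquad q(z)=\sum_i(1-\alpha_i)|z_i|^2+\sum_{i<i'}t_{ii'}|y_i-y_{i'}|^2.$$
The polynomial $q$ is nonnegative, whatever the $u_i$ are, and its quadratic part is $M\otimes\Id$. Completing the square gives the claim.
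\end{proof}

For $0<b\leq1$ define
$$g_2(b)=-\frac14\log\Big(b-\frac{b^2}4\Big),\qquad g_3(b)=-\frac16\log\frac{b^2(3-b)}4,\qquad I(b)=\frac12\Big(\log\frac3{2b}-\frac12+\frac b3\Big).$$
The function $g_j$ decreases strictly from $\infty$ to $g_j(1)=a_j$. It will govern the appearance of $j$ outliers at mutual squared distance $b$. The function $I$ controls their other neighbours. Indeed, Lemma~\ref{gauss}(a) with $t=3/(2b)-1$ gives, for $\eta\geq0$,
\begin{equation}\label{neighbour}
\PP\left(|y_i-p|^2\leq b+\eta\right)\leq e^{-D(I(b)-2\eta/b)}\qquad\mbox{whenever }|p-u_i|^2\geq1-\eta.
\end{equation}
Pairs and triangles are isolated when they first appear, because
\begin{equation}\label{rates}
g_2(b)\leq g_3(b)<I(b)\qquad(0<b\leq1).
\end{equation}
With $\rho=1-b/2$, the first inequality reads $(1+\rho)^3\geq(1-\rho)(1+2\rho)^2=1+3\rho-4\rho^3$, which is clear. For the second, note that
$$2I(b)-2g_3(b)=\log\frac32-\frac12+\frac13\Big(b-\log b+\log\frac{3-b}4\Big)$$
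is decreasing on $(0,1]$. At $b=1$ it equals $\log\frac32-\frac16-\frac13\log2>0.007$.

\begin{lem}\label{typical}
There are $c_0,C>0$, which are absolute if $a\leq1$, such that whp, for all $i\neq i'$,
$$|z_i|\leq C,\qquad|y_i-y_{i'}|^2\geq c_0,\qquad c_0\leq r(y_i)\leq|z_i|^2+o(1).$$
\end{lem}
\begin{proof}
The first bound follows from the $\chi^2$ tail and a union bound. It gives the last one, since $\dist(y_i,X)\leq|z_i|+h$. For $b<1$, Lemma~\ref{gauss}(a) with $t=1/b-1$ gives $\PP(|y_i-p|^2\leq b)\leq(eb)^{D/2}$ for every $p$. Take $b$ small, and let $p$ range over the other outliers and the centres of the balls in (A1).
\end{proof}

From now on, deterministic estimates are made on the event of Lemma~\ref{typical}.

\subsection{Reduction to the weights between outliers.} Let $G$ join the points of $X$ that are at distance one or two in $H$. Then $G$ is connected and its edges have length at most $2h$. Since $n\geq3$, every edge of $G$ lies in a triangle of $G$. Let $R$ be a reversible chain on $X$ or on $X\cup Y$, with stationary distribution $\pi$. We call $R$ \emph{well connected} if $\pi(v)R(v,v')\gtrsim1$ for all edges $vv'$ of $G$. Both $P$ and the chain $P_X$ built from $X$ alone are well connected, because for them this quantity is at least $e^{-4h^2/\eps}/N^2$.

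\begin{lem}\label{clean}
If $R$ is well connected, then so is $R^\ell$, uniformly in $\ell\geq1$. Moreover, for every function $f$,
\begin{equation}\label{poincare}
\max_{v,v'\in X}|f(v)-f(v')|^2\lesssim\langle f,(\Id-R)f\rangle_\pi.
\end{equation}
\end{lem}
\begin{proof}
Let $vv'$ be an edge of $G$. We have $\pi(v)\gtrsim1$ and $R(v,v')\gtrsim1$, and a triangle gives $R^2(v,v')\gtrsim1$. By the spectral theorem, $R^{2i}(v,v)\geq\pi(v)$ for all $i\geq0$. Writing $\ell=2i+\ell'$ with $\ell'\in\{1,2\}$, we get $R^\ell(v,v')\geq\pi(v)R^{\ell'}(v,v')\gtrsim1$. For \eqref{poincare}, apply Cauchy--Schwarz along a path in $G$ of length at most $n$.
\end{proof}

\begin{lem}\label{criterion}
Let $1\leq k\leq\infty$. Then $Q_k$ is robust provided that whp
\begin{equation}\label{goal}
W(y,y')^2\,e^{(r(y)+r(y'))/\eps}\quad\mbox{is negligible for all distinct }y,y'\in Y.
\end{equation}
\end{lem}
\begin{proof}
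We first bound the row sums from below. For $v\in X$ we have $d(v)\gtrsim1$, and Lemma~\ref{clean} gives $w(v)\gtrsim1$. The same holds for the quantities computed from $X$ alone. For $y\in Y$, let $v$ be a nearest point of $X$ and $v'$ a neighbour of $v$ in $G$. Then $K(y,v)=e^{-r(y)/\eps}$ and $|y-v'|^2\leq r(y)+o(1)$. For $\ell\geq2$, Lemma~\ref{clean} gives
$$K_\ell(y,v)\geq K(y,v')P^{\ell-1}(v',v)\gtrsim e^{-r(y)/\eps}.$$
Therefore
\begin{equation}\label{exit}
w(y)\gtrsim e^{-r(y)/\eps}.
\end{equation}
We now check that all entries of $S-S_X\oplus0$ are negligible.

\textit{Case 1. Two outliers.} This follows from \eqref{goal} and \eqref{exit}.

\textit{Case 2. An outlier $y$ and a clean point $v$.} Since $W(y,v)\leq w(y)$, we have
$$S(y,v)^2\leq W(y,v)/w(v)\lesssim K(y,v)\leq e^{-c_0/\eps}.$$

\textit{Case 3. Two clean points.} We claim that the total variation distance between $P^\ell(v,\cdot)$ and $P_X^\ell(v,\cdot)$ is negligible, uniformly in $\ell$. The number $\theta=\max_{v\in X}P(v,Y)$ is negligible, and a step of $P$ conditioned to stay in $X$ is a step of $P_X$. So the distance is at most $\ell\theta$.

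For large $\ell$ we use mixing. By Lemma~\ref{clean}, inequality \eqref{poincare} applies to $P_X^2$, so this chain has spectral gap $\gamma\gtrsim1$. Let $\pi_X$ and $\pi$ be the stationary distributions of $P_X$ and $P$, and put $\ell_0=\lceil1/(\gamma\eps)\rceil\lesssim1$. For $\ell\geq\ell_0$, the distance from $P_X^\ell(v,\cdot)$ to $\pi_X$ is at most $\pi_X(v)^{-1/2}(1-\gamma)^{\ell/2}$, which is negligible. The distance from $\pi_X$ to $\pi$ is negligible too, because all entries of $K$ involving an outlier are. As $\ell_0\theta$ is negligible, $P^{\ell_0}(v,\cdot)$ is at negligible distance from $\pi$. The distance from $P^\ell(v,\cdot)$ to $\pi$ does not increase with $\ell$, and the claim follows.

Consequently the outliers change $K_\ell(v,v')$ by a negligible amount, uniformly in $\ell$. The same is then true of $W(v,v')$ and $w(v)$. Since $w(v)\gtrsim1$, it is true of $S(v,v')$.
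\end{proof}

\subsection{Robustness in Theorem \ref{main}.}\label{robust} Let $k=1$ and $a<a_2$. Apply Lemma~\ref{gauss}(b) with $t_{12}=2/3$ and $\alpha_1=\alpha_2=1/3$, so that $\det M=4/3$. Since $m^2(3/4)^{D/2}$ decays exponentially, there is $c>0$ such that whp
$$|y-y'|^2\geq\tfrac12\left(r(y)+r(y')\right)+c$$
for all pairs of outliers. This gives \eqref{goal}.

Now let $k\geq2$. For a constant $\delta>0$, call three distinct outliers $y,y',y''$ a \emph{tight triple} if
\begin{equation}\label{tight}
|y-y'|^2+|y-y''|^2+|y'-y''|^2\leq r(y)+r(y')+r(y'')+\delta.
\end{equation}

\begin{lem}\label{triangle}
If $k\geq2$, then \eqref{goal} holds for all pairs that are not contained in a tight triple.
\end{lem}
\begin{proof}
The minimum of two numbers is at most their geometric mean, so
$$W(y,y')^2\leq K(y,y')K_2(y,y')=\sum_{x\neq y,y'}\frac{K(y,y')K(y,x)K(x,y')}{d(x)}.$$
If $x\in X$, then $d(x)\gtrsim1$ and the summand is $\lesssim e^{-(c_0+r(y)+r(y'))/\eps}$. If $x\in Y$, then $d(x)\geq e^{-r(x)/\eps}$. As $y,y',x$ is not tight, the summand is at most $e^{-(\delta+r(y)+r(y'))/\eps}$.
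\end{proof}

Multiply \eqref{tight} by $1/2$ and use $r(y_i)\leq|z_i|^2+o(1)$. A tight triple then satisfies the inequality in Lemma~\ref{gauss}(b) with all $t_{ii'}=\alpha_i=1/2$ and $\beta=\delta$. Here
\begin{equation}\label{matrix}
M=\frac12\begin{pmatrix}3&-1&-1\\-1&3&-1\\-1&-1&3\end{pmatrix},\qquad\det M=2.
\end{equation}
A tight triple therefore exists with probability at most $m^3(e^\delta/2)^{D/2}+o(1)$. This tends to zero if $a<a_3$ and $\delta$ is small. By Lemmas~\ref{criterion} and~\ref{triangle}, $Q_k$ is robust. \qed

\subsection{Collapse in Theorems \ref{main} and \ref{barrier}.}
\begin{lem}\label{traps}
Let $j\in\{2,3\}$ and $a>a_j$. There are $b\in(0,1)$ and $c>0$ such that whp $Y$ contains at least $e^{cD}$ disjoint sets $T$ of size $j$ with the following properties. All squared distances within $T$ are $b+o(1)$. Every other point of $X\cup Y$ is at squared distance at least $b+c$ from $T$.
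\end{lem}
\begin{proof}
Let $b_0<1$ solve $g_j(b_0)=a$. By \eqref{rates}, any $b<1$ slightly larger than $b_0$ satisfies
$$g_j(b)<a<I(b).$$
By (A1) and (A2), some $m'=me^{-o(D)}$ of the $u_i$ lie in one ball of radius $2h$. Write $\omega_i=z_i/|z_i|$ and $\rho=1-b/2$. Call a set $T$ of $j$ of these $m'$ outliers \emph{regular} if
$$\big||z_i|-1\big|\leq D^{-1/4}\qquad\mbox{and}\qquad|\langle\omega_i,\omega_{i'}\rangle-\rho|\leq D^{-1/4}$$
for all distinct $y_i,y_{i'}\in T$. The squared distances within a regular set are $b+o(1)$. Let $p$ be the probability that a given set is regular, and let $Z$ be the number of regular sets.

\textit{First moment.} The norms are independent of the directions, and each satisfies its condition with probability $q\to1$. The off-diagonal entries of the Gram matrix $\Gamma$ of $j$ independent uniform unit vectors have density proportional to $(\det\Gamma)^{(D-j-1)/2}$ on the set where $\Gamma$ is positive definite \cite[\S5.1]{Mu}. The normalizing factor is at least $1/8$, since $\det\Gamma\leq1$ and this set has volume at most $8$. When all off-diagonal entries equal $\rho$, we have $\det\Gamma=e^{-2jg_j(b)}$. Hence
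$$p\geq e^{-jDg_j(b)-o(D)},\qquad\EE Z\geq e^{jD(a-g_j(b))-o(D)}.$$

\textit{Second moment.} Disjoint sets are independent. By rotation invariance, two sets sharing exactly one point are both regular with probability $p^2/q$. Such pairs contribute $O((\EE Z)^2/m')$ to $\EE Z^2$. If $j=3$, there are also pairs sharing two points. Condition on the points of a regular set $T$. A second regular set sharing two of them needs another of the $m'$ outliers within squared distance $b+o(1)$ of $T$. By \eqref{neighbour}, the expected number of such outliers is at most $3me^{-D(I(b)-o(1))}=o(1)$. These pairs thus contribute $o(\EE Z)$. Altogether $\operatorname{Var}Z=o((\EE Z)^2)$, and $Z\geq\EE Z/2$ whp.

\textit{Isolation.} Condition on $T$ being regular, and let $y_i\in T$. The direction $\omega_i$ is still uniform. Consider the $e^{o(D)}$ unit vectors pointing from $u_i$ to the centres of the balls in (A1). By concentration on the sphere, whp $\omega_i$ has inner product $o(1)$ with all of them. Then $y_i$ is at distance at least $1-o(1)$ from all these centres, hence from $X$ and from every $u_{i'}$. Choose $c>0$ with $b+c<1$ and $a<I(b)-2c/b$. By \eqref{neighbour} and a union bound, whp no outlier outside $T$ is within squared distance $b+c$ of $y_i$.

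So a regular set has the required properties with conditional probability $1-o(1)$. By Markov's inequality, whp at least $\EE Z/4$ sets have them. Two different such sets are necessarily disjoint. Decreasing $c$ finishes the proof.
\end{proof}

Fix a family $\mathcal T$ of sets as in Lemma~\ref{traps}. Call a reversible chain $R$ on $X\cup Y$, with stationary distribution $\pi$, \emph{trapped} if
\begin{itemize}
\item[(i)] $R$ is well connected and $\pi(Y)$ is negligible;
\item[(ii)] for all $T\in\mathcal T$ and distinct $x,y\in T$, we have $R(x,y)\gtrsim1$, and $R(x,T^c)$ is negligible.
\end{itemize}
Lemmas~\ref{typical} and~\ref{traps} show that $P$ is trapped. For a trapped chain, let $\theta$ be the largest of the escape probabilities $R(x,T^c)$ in (ii).

\textit{A trapped chain collapses.} If $f$ is a linear combination of the indicators of the sets in $\mathcal T$, then
$$\langle f,(\Id-R)f\rangle_\pi=\frac12\sum_{x,y}\pi(x)R(x,y)(f(x)-f(y))^2\leq2\theta\|f\|_\pi^2.$$
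By the min-max principle, $\phi_i$ has eigenvalue at least $1-2\theta$ for $i<|\mathcal T|$. By \eqref{poincare}, its oscillation on $X$ is negligible. For $i\geq1$ it is orthogonal to the constants, so
$$\Big|\sum_{v\in X}\pi(v)\phi_i(v)\Big|=\Big|\sum_{y\in Y}\pi(y)\phi_i(y)\Big|\leq\pi(Y)^{1/2}.$$
Hence $\phi_i$ is negligible on $X$. Taking $j=2$ completes the proof of Theorem~\ref{main}(1).

\textit{If $j=3$, the filters of Theorem~\ref{barrier} preserve trapped chains.} Let $R$ be trapped, and normalize $F(1,\dots,1)=1$. Monotonicity and homogeneity give
\begin{equation}\label{sandwich}
\big(\min_\ell t_\ell\big)^s\leq F(t_1,\dots,t_k)\leq\big(\max_\ell t_\ell\big)^s.
\end{equation}
The symmetric weights $F\big((\pi(x)R^\ell(x,y))_{\ell\leq k}\big)$ of $R'$ are therefore at most $1$. They are $\gtrsim1$ on the edges of $G$ by Lemma~\ref{clean}, and at most $\pi(Y)^s$ if $x$ or $y$ is an outlier. Thus $R'$ satisfies (i).

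Let $T\in\mathcal T$ and $x\in T$. For $\ell\leq k$ we have $R^\ell(x,T^c)\leq k\theta$, which is negligible because $k\lesssim1$. Since $T$ has three points, $R^2(x',y)\gtrsim1$ for all $x',y\in T$, equal or not. So for $y\in T$ and $2\leq\ell\leq k$,
$$R^\ell(x,y)\geq R^{\ell-2}(x,T)\min_{x'\in T}R^2(x',y)\gtrsim1.$$
By \eqref{sandwich}, the numbers $F(R(x,y),\dots,R^k(x,y))$ are at most $1$, are $\gtrsim1$ for $y\in T\setminus\{x\}$, and are negligible for $y\notin T$. After normalizing the row, $R'$ satisfies (ii).

Applying this a fixed number of times proves Theorem~\ref{barrier}. The case $F=\min$ completes the proof of Theorem~\ref{main}(2). \qed

\subsection{Proof of Theorem \ref{deep}.} Just above $a_3$ tight triples exist, but the walk leaves them in fewer than $e^{\kappa/\eps}$ steps. A high power of $P$ detects this. We may assume $a\leq1$ and, after decreasing $\kappa$, that $\kappa\leq c_0$. Call an outlier $y$ \emph{crowded} if $|y-y'|^2\leq r(y)-\kappa/4$ for some other outlier $y'$.

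\begin{lem}\label{return}
If $k\geq e^{\kappa/\eps}$, then \eqref{goal} holds for all pairs in which neither point is crowded.
\end{lem}
\begin{proof}
Let $\ell$ be the largest power of two that is at most $e^{\kappa/\eps}$. Start the walk $P$ at an outlier $y$, and count its visits to $y$ up to time $\ell$. At each visit it jumps to $X$ with probability at least $e^{-r(y)/\eps}/d(y)$. So the expected number of visits before it reaches $X$ is at most $d(y)e^{r(y)/\eps}$. By reversibility, $P^i(v,y)\leq d(y)/d(v)\lesssim d(y)$ for $v\in X$ and all $i$. So the expected number of later visits is $\lesssim\ell\,d(y)$.

The return probability $P^{2i}(y,y)$ is nonincreasing in $i$, so the expected number of visits is at least $\frac\ell2P^\ell(y,y)$. Using $\kappa\leq r(y)$, we obtain
$$K_\ell(y,y)\lesssim d(y)^2\Big(\frac{e^{r(y)/\eps}}\ell+1\Big)\lesssim d(y)^2e^{(r(y)-\kappa)/\eps}.$$
If $y$ is not crowded, then $d(y)\lesssim e^{-(r(y)-\kappa/4)/\eps}$, and hence $K_\ell(y,y)\lesssim e^{-(r(y)+\kappa/2)/\eps}$. Finally, $K_\ell$ is positive semidefinite because $\ell$ is even. Thus $W(y,y')^2\leq K_\ell(y,y')^2\leq K_\ell(y,y)K_\ell(y',y')$.
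\end{proof}

By Lemmas~\ref{criterion}, \ref{triangle} and~\ref{return}, it remains to show that whp no tight triple contains a crowded point. Using \eqref{rates}, fix $\eta>0$ with $I(1)-4\eta>a_3$. Suppose that $y_1,y_2,y_3$ is tight and $y_1$ is crowded. Up to exchanging $y_2$ and $y_3$, one of four cases occurs. In the first three, we add $\tau$ times the stated inequality to one half of \eqref{tight}, where $0<\tau<1/2$. We then use $r(y_i)\leq|z_i|^2+o(1)$ and apply Lemma~\ref{gauss}(b). Parameters that are not listed equal $1/2$, as in \eqref{matrix}.

\textit{Case 1. $|y_1-y_2|^2\leq r(y_1)-\kappa/4$.} Here
$$t_{12}=\alpha_1=\tfrac12+\tau,\qquad\beta=\delta-\tau\kappa/4,\qquad\det M=2(1-3\tau^2/4).$$

\textit{Case 2. $0\leq r(y_1)-1-\eta$.} Here
$$\alpha_1=\tfrac12+\tau,\qquad\beta=\delta-\tau(1+\eta),\qquad\det M=2(1-\tau).$$

\textit{Case 3. $0\leq1-\eta-r(y_1)$.} Here
$$\alpha_1=\tfrac12-\tau,\qquad\beta=\delta+\tau(1-\eta),\qquad\det M=2(1+\tau).$$
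Each of these three cases has probability at most $(e^{\delta-\psi}/2)^{D/2}$, where
$$\psi=\min\Big(\frac{\tau\kappa}4+\log\Big(1-\frac{3\tau^2}4\Big),\ \tau(1+\eta)+\log(1-\tau),\ \log(1+\tau)-\tau(1-\eta)\Big).$$
We fix $\tau=\tau(\kappa)$ so small that $\psi>0$.

\textit{Case 4. $|r(y_1)-1|\leq\eta$, and $|y_i-y_1|^2\leq1+\eta$ for some $i>3$.} Condition on the triple. For large $D$ we have $|y_1-u_i|^2\geq1-2\eta$ for all $i$. By \eqref{neighbour}, a suitable $i$ exists with conditional probability at most $me^{-D(I(1)-4\eta)}$. So this case has probability at most $(e^\delta/2)^{D/2}\,me^{-D(I(1)-4\eta)}$.

Summing over at most $m^3$ ordered triples gives terms with the exponential rates
$$3(a-a_3)+\frac{\delta-\psi}2\qquad\mbox{and}\qquad4(a-a_3)+\frac\delta2-\big(I(1)-4\eta-a_3\big).$$
Both are negative if $\delta$ and $a-a_3$ are below positive constants that depend only on $\kappa$. This proves the first statement.

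Now let $k=\infty$. Letting $\ell\to\infty$ in $K_\ell$ gives
$$W(y,y')\leq\frac{d(y)d(y')}{\sum_xd(x)}\lesssim d(y)d(y').$$
Apply Lemma~\ref{gauss}(b) with $t_{12}=3/2$, $\alpha_1=3/4$ and $\alpha_2=0$, so that $\det M=17/8$. If $a<\frac14\log\frac{17}8$, there is $0<c\leq c_0/2$ such that whp $|y-y'|^2\geq r(y)/2+c$ for all ordered pairs of outliers. Then $d(y)\lesssim e^{-(r(y)/2+c)/\eps}$, and \eqref{goal} follows. \qed

\section{Examples}\label{examples}
\subsection{A manifold with a corrupted half.} Sample $2n$ points uniformly from a fixed compact connected manifold, placed in $\R^D$ with $D\sim A\log n$ for a constant $A>0$. Add $N(0,\Id/D)$ noise to $n$ of them, and take any $\eps=o(1/\log n)$, for instance a negative power of $n$. Conditionally on the sample, our assumptions hold whp with $a=1/A$, provided that $h\to0$ slowly enough. The unfiltered embedding and the filtered one with $k=2$ switch from collapse to robustness at
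$$A=\frac4{\log(4/3)}=13.90\dots\qquad\mbox{and}\qquad A=\frac6{\log2}=8.65\dots,$$
respectively. For $D\sim10\log n$, the filter thus repairs an embedding that collapses at every such bandwidth. For $D\sim8\log n$, all the filters of Theorem~\ref{barrier} fail, while $Q_\infty$ is robust.

\subsection{Pure noise samples.} Let $X$ be any set of $3\leq n\leq e^{O(D)}$ points in the unit ball, and let the outliers be standard Gaussian vectors. After dividing all points by $\sqrt D$, our assumptions hold with $u_i=0$ and $h=2/\sqrt D$. Condition (A3) holds for every bandwidth that tends to zero in the original units. The thresholds $(4/3)^{D/4}$ and $2^{D/6}$ therefore apply with no further condition on the geometry of $X$.

\subsection{Where the outliers go.} When $Q_k$ is robust, the outliers do not stick out of the embedding, in agreement with the experiment in \cite[\S4.5]{St}. Let $S_Y$ be the outlier block of $S$. The walk $Q_k$ started at $y\in Y$ stays in $Y$ for $j$ steps with probability
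$$\sum_{y'\in Y}S_Y^j(y,y')\sqrt{w(y')/w(y)}.$$
Since $\|S_Y\|_{\mathrm{op}}$ is negligible and $r(y)$ is bounded, \eqref{exit} shows that this probability is negligible for a large fixed $j$. Let $\phi$ be an eigenfunction with eigenvalue $\lambda=1-o(1)$. Along the walk $(x_t)$, the process $\lambda^{-t}\phi(x_t)$ is a martingale. Stopping it on $X$ or at time $j$ gives
$$\max_Y|\phi|\leq(1+o(1))\max_X|\phi|.$$

\subsection{Concluding Remark.} The upper bounds in the proof of Theorem~\ref{deep} use only $P$, $P^2$ and one power $P^\ell$, which can be computed by $O(1/\eps)$ squarings. Lemma~\ref{criterion} holds, with the same proof, for the minimum of these three matrices. So $\min(P,P^2,P^\ell)$ is an implementation that improves on $k=2$ in our model, and Theorem~\ref{barrier} shows that a homogeneous filter needs such a long time scale to do so. We have not determined the exact threshold for $k\geq e^{\kappa/\eps}$, and we do not claim that the constant $17/8$ is sharp. The critical values $a=a_2$ and $a=a_3$, and bandwidths of order $1/\log N$ or larger, are also not covered.

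\end{document}
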